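\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mdframed,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tO}{\tilde O}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{The Price of Rank in Online Learning for Function Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the online placement of $M$ classes of functions on $N$ nodes when the unknown matrix of mean costs has rank $r$. Without capacities, this is the contextual low-rank bandit problem. Counting parameters suggests a regret of $\sqrt{r(M+N)T}$ over $T$ time slots. We show that this is false, and that the regret is linear in the rank. We give an algorithm with regret $\tO(r\sqrt{(M+N)T/\beta})$, where $\beta\le1$ bounds the capacities from below. It needs no incoherence or conditioning assumption, and with high probability its policy is feasible in every slot. Using Ruzsa--Szemer\'edi graphs, we prove a lower bound of order $r^{-o(1)}\min\{r,\sqrt M\}\sqrt{NT}$. For $M\le N$, this determines the minimax regret of contextual low-rank bandits up to logarithmic and $r^{o(1)}$ factors. In particular, rank $\sqrt M$ is essentially as hard as full rank.
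\end{abstract}

\section{Introduction}

A serverless platform must send each incoming function to a node, at low cost and without overloading any node. Huang et al.~\cite{huang} model this task as a constrained bandit problem with $M$ function classes and $N$ nodes. Their learner estimates the $MN$ mean costs separately, so learning becomes slow in large systems. They leave correlated costs as an open problem.

A basic model of correlation is low rank: the cost of a function on a node depends on a few hidden features of each. A matrix of rank $r$ has about $r(M+N)$ parameters, so one might hope to replace $MN$ by $r(M+N)$ in the unstructured rate $\sqrt{MNT}$. The difficulty is that a learner with small regret must mostly sample pairs that are nearly optimal. These pairs can form a sparse and irregular pattern, and the learner must find the best pair of each class within it. A small average estimation error is not enough for this.

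\paragraph*{Our Contribution}
We determine how the regret depends on the rank. Theorem~\ref{th:upper} gives the upper bound $\tO(r\sqrt{(M+N)T})$ for every bounded matrix of rank $r$, with an extra factor $\beta^{-1/2}$ under capacity constraints. Theorem~\ref{th:lower} shows that the exponent of $r$ cannot be lowered. The bounds match when there are at least as many nodes as classes, as in the experiments of~\cite{huang}. The results are statistical: the algorithm takes exponential time, its logarithmic factors are large, and we report no experiments.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} defines the problem. Section~\ref{sec:algo} describes the algorithms. Section~\ref{sec:analysis} states and proves the guarantees, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

For unstructured costs, \cite{huang} states a regret bound $O(NM\sqrt{T\ln T})$. Its model is close to bandits with knapsacks~\cite{bwk}, except that the constraints apply to the policy of each slot. The following works use structure but have no capacities. \cite{jain} serves all classes in each round and assumes incoherence. It obtains regret of order $T^{2/3}$ for general rank and $\sqrt T$ for rank one. \cite{lee} obtains $\tO(\sqrt{r^3(M+N)T})$ when the classes fall into $r$ groups with identical costs, and \cite{lu} treats the optimal regret in that special case. For general rank, \cite{lee} obtains order $T^{(3r+1)/(3r+2)}$ and asks whether $\sqrt{\mathrm{poly}(r)(M+N)T}$ is possible. \cite{jedra} repeats the question and gives an efficient algorithm with regret $\tO(r^{5/4}(M+N)^{3/4}\sqrt T)$ for incoherent, well-conditioned matrices. The lower bound noted in~\cite{lee} is $\Omega(\sqrt{r(M+N)T})$. Our two theorems identify the polynomial in that question as $r^2$, up to $r^{o(1)}$.

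Several ingredients come from earlier work. Sampling entries at many accuracy levels appears in~\cite{lee}, and our induction over phases follows~\cite{monster}. Our pruning step is a form of the outlier removal of~\cite{dv}. Refining a matrix approximation by leverage sampling is inspired by~\cite{cohen}. Covering a sparse set by one of a few small sets is the container idea of~\cite{kw}, and simulating a message of small relative entropy is standard in information theory~\cite{harsha}. The lower bound uses the graphs of~\cite{rs,behrend}, which also give lower bounds for streaming algorithms~\cite{gkk}.

\section{Model and objectives}\label{sec:model}

\subsection{Model}
We use the model of~\cite{huang}. In slot $t\in[T]$ a function of class $j(t)\in[M]$ arrives, drawn from a distribution $\lambda$. The learner sees the class, picks a node $i(t)\in[N]$, and observes a cost in $[0,1]$ with mean $c_{i(t),j(t)}$. There are $K$ resource types. On node $i$ the function requires an amount $A_{i,j(t),k}(t)\in[0,1]$ of resource $k$, with mean $a_{i,j(t),k}$. These requirements are observed for all $i,k$ and may be used in later slots. The random variables of different slots are i.i.d., and $\lambda,c,a$ are unknown.

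Node $i$ has known capacities $\beta_{i,k}>0$. Node $N$ has infinite capacities and represents rejection. We write $\beta=\min\{1,\min_{i,k}\beta_{i,k}\}$.

\subsection{Assumptions}
The only structural assumption is that $c\in[0,1]^{N\times M}$ has rank at most $r$, for a known integer $1\le r\le\min\{M,N\}$. If all capacities are infinite, then $\beta=1$ and we recover the contextual low-rank bandit with $M$ contexts and $N$ arms.

\subsection{Optimal static policy}
A policy $p$ sends class $j$ to node $i$ with probability $p_{i,j}$. Its cost and the set of feasible policies are
\[
f(p)=\sum_{i,j}\lambda_jp_{i,j}c_{i,j},\qquad
\mathcal P=\Big\{p:\ \sum_j\kappa_{i,j,k}\,p_{i,j}\le\beta_{i,k}\ \ \forall i,k\Big\},
\]
where $\kappa_{i,j,k}=\lambda_ja_{i,j,k}$. Let $p^\star$ minimize $f$ over $\mathcal P$.

\subsection{Regret minimization}
Let $\hat p(t)$ be the policy of the learner in slot $t$, conditionally on the past. We want $\hat p(t)\in\mathcal P$ for all $t$ with high probability, and a small regret
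\[
R(T)=\sum_{t=1}^T\E\big[f(\hat p(t))-f(p^\star)\big].
\]

\section{Proposed algorithms}\label{sec:algo}

Throughout, $C_0$ and $C_1$ are large absolute constants and
\[
P=M+N,\qquad d=2r,\qquad \Lambda=\lceil C_0+\ln(MNKT)\rceil,\qquad L=\Lambda^5 .
\]
The symbols $\lesssim$ and $O$ hide absolute constants that do not depend on $C_0$, and $\tO$ also hides powers of $\Lambda$. We write $\|y\|_W^2=y^\top Wy$. An \emph{entry} is a pair $e=(i,j)$, and a \emph{query} of $e$ is one observation of its cost.

The base algorithm calls an estimation routine, which in turn calls a localization routine.

\subsection{Base algorithm}

\begin{figure}[ht]
\begin{mdframed}
For $n$ a power of two, phase $n$ consists of slots $n+1,\dots,2n$ and has accuracy $\varepsilon=\varepsilon_n=L^{C_1}r\sqrt{P/(\beta n)}$. Let $n_0$ be the last phase with $\varepsilon\ge1$. Reject all functions up to slot $n_0$ and set $\hat c=0$. In each phase $n\ge n_0$:
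\begin{enumerate}
\item Compute the empirical means $\hat\lambda,\hat\kappa$ of the first $n$ slots, and $\kappa^+=\hat\kappa+\sqrt{\hat\kappa L/n}+L/n$. Define $\hat f$ and $\hat{\mathcal P}$ as $f$ and $\mathcal P$, using $\hat\lambda,\hat c,\kappa^+$.
\item Let $p^0$ minimize $\hat f$ over $\hat{\mathcal P}$, and let $\mathcal Q=\{p\in\hat{\mathcal P}:\hat f(p)\le\hat f(p^0)+\varepsilon\}$.
\item Call node $i$ \emph{tight} if $\sum_j\kappa^+_{i,j,k}p^0_{i,j}>\beta_{i,k}/2$ for some $k$, and \emph{slack} otherwise. For slack $i$ let $\Delta_{i,j}=\hat c_{i,j}-\min_{i'\text{ slack}}\hat c_{i',j}$. For each class, divide the slack nodes into \emph{layers} according to whether $\Delta_{i,j}$ lies in $[0,\varepsilon]$, $(\varepsilon,2\varepsilon]$, $(2\varepsilon,4\varepsilon]$, and so on.
\item A \emph{group} $x$ is a layer, with weight $\eta_x=1$, or a tight node, with weight $\eta_x=\beta$. Write $p(x|j)$ for the probability that $p$ sends class $j$ to group $x$. Let $p^1$ maximize $\sum_{j,x}\hat\lambda_j\eta_x\ln p(x|j)$ over $\mathcal Q$, omitting the terms for which $\hat\lambda_jp(x|j)$ vanishes on all of $\mathcal Q$. Set $\bar p=(p^0+p^1)/2$ and $\alpha=\beta/12$.
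\item For each layer $x$, run the estimation routine on its entries with budgets $s_j=\lfloor\alpha n\hat\lambda_j\bar p(x|j)/(8L)\rfloor$, giving $\lfloor n/L\rfloor$ slots to each stage. In each slot draw a node from $\bar p$. If it is slack, then with probability $\alpha$ replace it by a pending query of the same class and layer, if there is one.
\item Replace $\hat c$ by the outputs of the routines on slack nodes, and by empirical means on tight nodes ($0$ if unobserved).
\end{enumerate}
\end{mdframed}
\caption{Base algorithm.}\label{fig:base}
\end{figure}

Figure~\ref{fig:base} gives the base algorithm. Steps 1 and 2 find the policies that are safe and appear nearly optimal. Steps 3 and 4 choose one that covers all of them and leaves spare capacity on the slack nodes. Step 5 uses that capacity to make queries.

\subsection{Estimation routine}

The routine receives a set $G$ of permitted entries and budgets $s_j\le T$. It works in \emph{stages}. The queries of a stage are fixed at its start, lie in $G$, and number at most $s_j$ for class $j$. If a budget would be exceeded, or a stage is not completed in time, the routine returns $0$.

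Classes with $s_j<L^2$ receive the estimate $0$. For each other class, let $s$ be the largest power of two with $sL^2\le s_j$. The routine makes passes until all their entries are settled. In a pass, it sorts the unfinished classes by $s$ and by the power of two $w$ such that their number of unsettled entries lies in $(w/2,w]$. For all pairs $(s,w)$ in parallel, it applies Figure~\ref{fig:halve} to the set $U$ of unsettled entries of those classes.

Figure~\ref{fig:halve} checks a fitted matrix $\tilde c$ by random tests. A \emph{test of $e$ at threshold $\theta$} selects each $\delta\in\{1,\frac12,\frac14,\dots\}$ with $\delta^2\ge\theta$ with probability $\delta^2/2$, and does nothing with the remaining probability. It queries $e$ exactly $\lceil L/\delta^2\rceil$ times. It reports a \emph{hit} if the average differs from $\tilde c_e$ by more than $2\delta$.

\begin{figure}[ht]
\begin{mdframed}
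Let $m$ be the number of classes in $U$, and set
\[
\tau=\frac{L^{13}d^2P}{ms},\qquad D=\Big\lceil\frac{mw}{P}\Big\rceil,\qquad q=\Big\lceil\frac{L^8d^2m}{D}\Big\rceil .
\]
If $\tau\ge1$, settle $U$ with the estimate $0$. Otherwise, if $mw<P$, settle each entry with the average of $\lfloor s/w\rfloor$ queries. In the remaining case:
\begin{enumerate}
\item Query $ms$ independent uniform entries of $U$. Let $\tilde c$ be the least squares fit over a smallest $1/T$-net, in the maximum norm, of the matrices in $[0,1]^{N\times M}$ of rank at most $r$.
\item Split the entries of each node in $U$ into as few \emph{segments} of size at most $D$ as possible. Test $ms$ independent uniform entries of $U$ at threshold $1/s$. Remove the $\lfloor P/64\rfloor$ segments with the most hits, and let $U'$ be the remaining entries.
\item Repeat the following $100\Lambda$ times. Test $ms$ independent uniform entries of $U$ at threshold $\tau$. If fewer than $2L^2q$ hits lie in $U'$, leave the loop. Otherwise give the segments of the first $L^2q$ of them to the localization routine, which returns a list of sets. Remove from $U'$ the listed set that contains the most of the next $L^2q$ of these hits.
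\item Settle $U'$ with the estimate $\tilde c$.
\end{enumerate}
\end{mdframed}
\caption{Settling at least half of the entries of $U$.}\label{fig:halve}
\end{figure}

The fit in Step 1 is accurate on average, but may have rare large errors. Step 3 uses a sample of these errors to find a small set that contains most of the others.

\subsection{Localization routine}

The input is a sequence of independent segments with a common law $\mu$. We write $j\in\sigma$ if segment $\sigma$ has an entry of class $j$, and denote that entry by $(\sigma,j)$. The residual $z=c-\tilde c$ has rank at most $d$ and entries in $[-1,1]$. Hence
\begin{equation}\label{eq:factor}
z_{\sigma,j}=\langle u_j,v_\sigma\rangle\quad\text{with}\quad u_j,v_\sigma\in[-1,1]^d .
\end{equation}
To see this, choose a basis of columns of maximal volume and apply Cramer's rule.

We first describe the routine with a fictitious \emph{advisor} who knows the vectors $v_\sigma$ and sends very noisy versions of them. We then replace the advisor by random guessing.

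\emph{Data.} A class is \emph{busy} if it belongs to more than $LqD/m$ of the first $q$ segments. Let $\Omega$ be the power of two in $[LqD/m,2LqD/m)$. The following segments form the $O(\Lambda^2)$ \emph{batches} needed in Figure~\ref{fig:loc}. A batch has $q$ \emph{anchors} $(\sigma,\omega)$. The precision $\omega$ is drawn independently and takes each value in $\{2,4,\dots,\Omega\}$ with probability $1/\omega$. With the remaining probability the anchor is ignored. For each anchor and each $j\in\sigma$ that is not busy, we query $(\sigma,j)$ exactly $\omega\lceil L^3/\tau\rceil$ times, and let $Y_j$ be the average minus $\tilde c_{\sigma,j}$. All these queries are made in one stage, before any advice.

\emph{State.} The learner holds a matrix $W_j$ for each class, and a set $\sigma^\circ$ of \emph{kept} classes for each segment, initially those that are not busy. The advisor holds a set of \emph{live} segments, initially all of them.

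\emph{Pruning.} To prune with positive semidefinite matrices $(\Pi_j)$, the learner does the following for each $\sigma$. It sets
\[
Q_\sigma=\frac mq I+\sum_{j\in\sigma^\circ}\Pi_j .
\]
While some $j\in\sigma^\circ$ has $\tr(Q_\sigma^{-1}\Pi_j)>Ld/D$, it removes that class and updates $Q_\sigma$. It then sets $R_\sigma=qQ_\sigma/(2Ldm)$. The advisor removes $\sigma$ from the live set if $v_\sigma^\top R_\sigma v_\sigma>1$. The routine works in rounds. We let $S_\sigma$ be the inverse of the sum of the matrices $R_\sigma$ produced so far in the current round, and $S^1_\sigma$ its value after the first pruning of the round.

\emph{Reading a batch.} For each anchor $(\sigma,\omega)$ the advisor says whether $\sigma$ is live. If so, it sends independent vectors
\[
g_{\omega'}\sim\mathcal N(v_\sigma,S^1_\sigma/\omega')\quad(\omega'=2,4,\dots,\omega),\qquad h,h'\sim\mathcal N(v_\sigma,S_\sigma/\omega).
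\]
A class $j\in\sigma^\circ$ \emph{uses} this live anchor if $\omega$ is the first $\omega'$ for which $\omega'\|g_{\omega'}\|^2_{W_j}\ge L^{-2}$ or $\omega'=\Omega$. We write $\sum^{(j)}$ for a sum over the anchors of the batch used by $j$. Each batch is read only once.

\begin{figure}[ht]
\begin{mdframed}
Set $W_j=I/(4qd)$ and $\tau_n=4qd^2(3/4)^n$. For each round $n=0,1,\dots$ with $\tau_n\ge\tau$:
\begin{enumerate}
\item Prune with $\Pi_j=W_j$.
\item For $\ell=1,\dots,\Lambda-1$, read a batch, set $\tilde\Gamma_j=(1+\frac1\Lambda)\sum^{(j)}W_j^{1/2}S_\sigma W_j^{1/2}+L^{-3}I$, and prune with $\Pi_j=d\,W_j^{1/2}\tilde\Gamma_j^{\ell}W_j^{1/2}/\tr(\tilde\Gamma_j^\ell)$.
\item \emph{Replay} rounds $0,\dots,n-1$: start from $x_j=0$ and, for each of these rounds in order, read a new batch under the state saved in that round and update
\begin{equation}\label{eq:step}
x_j\leftarrow x_j+W_j\textstyle\sum^{(j)}\omega\,h\,(Y_j-\langle x_j,h'\rangle).
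\end{equation}
Return to the current state and prune with $\Pi_j=x_jx_j^\top/\tau_n$.
\item Save the state, including $S^1_\sigma$ and $S_\sigma$. Read a batch and set
\[
\hat H_j=\textstyle\sum^{(j)}\frac\omega2W_j^{1/2}(hh'^\top+h'h^\top)W_j^{1/2},\qquad W_j\leftarrow\frac32W_j^{1/2}(I-\hat H_j)^2W_j^{1/2}.
\]
\end{enumerate}
Output the set $F$ of entries $(\sigma,j)$ with $j\notin\sigma^\circ$.
\end{mdframed}
\caption{Localization with advice.}\label{fig:loc}
\end{figure}

In Figure~\ref{fig:loc}, Step 1 makes the noise of the advice small for every kept class. Step 2 prevents this noise from accumulating in one direction. Step 3 estimates $u_j$ and removes the entries at which the estimate is an outlier. Step 4 prepares a more accurate estimate for the next round.

\emph{Removing the advisor.} The actual routine runs Figure~\ref{fig:loc} independently $\lceil e^{300Lq}\rceil$ times on the same data. It replaces each announcement of liveness by a fair coin, and each Gaussian vector by one with the same covariance and mean zero. It returns the empty set and all outputs with $|F|\le mw\Lambda^{-3/2}$.

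\section{Algorithm Analysis}\label{sec:analysis}

\subsection{Theoretical Performance Guarantees}

\begin{theorem}\label{th:upper}
For every instance whose cost matrix has rank at most $r$, the base algorithm satisfies
\[
R(T)=\tO\Big(r\sqrt{(M+N)T/\beta}\Big),\qquad \PP\big(\hat p(t)\in\mathcal P\ \ \forall t\le T\big)\ge1-1/T .
\]
\end{theorem}

\begin{theorem}\label{th:lower}
There is an absolute constant $C$ with the following property. Let $N\ge2$, $1\le r\le\min\{M,N\}$ and $T\ge(MN)^3$. For every algorithm there is an instance with Bernoulli costs, rank at most $r$ and no resource consumption on which
\[
R(T)\ge C^{-1}e^{-C\sqrt{\ln r}}\,\min\{r,\sqrt M\}\,\sqrt{NT}.
\]
\end{theorem}

Without capacities, a separate bandit algorithm for each class has regret $\tO(\sqrt{MNT})$~\cite{ls}. Thus, for $M\le N$ and $T\ge(MN)^3$, the minimax regret of contextual low-rank bandits is
\[
\min\{r,\sqrt M\}\sqrt{NT}
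\]
up to logarithmic and $r^{o(1)}$ factors. Theorem~\ref{th:upper} rests on the following guarantees for the two routines.

\begin{proposition}\label{pr:est}
The estimation routine uses at most $L$ stages. If its queries are served, then with probability at least $1-e^{-5\Lambda}$ its output satisfies
\[
\sum_js_j\max_{i:(i,j)\in G}(\hat c_{i,j}-c_{i,j})^2=\tO(r^2P).
\]
\end{proposition}

\begin{proposition}\label{pr:loc}
In a call from Figure~\ref{fig:halve}, suppose that $q\sum_{j\in\sigma}z_{\sigma,j}^2\le\tau dm/4$ for all $\sigma$ in the support of $\mu$. With probability at least $1-e^{-10\Lambda}$, the localization routine makes $O(s)$ queries per class. With probability at least $0.9$, its list contains a set $F$ such that
\begin{equation}\label{eq:cover}
\mu\{\sigma:\ z_e^2\le\tau\text{ for all entries }e\in\sigma\setminus F\}\ge0.99 .
\end{equation}
\end{proposition}

We call a probability \emph{negligible} if it is at most $e^{O(\Lambda^2)-L/C}$ for an absolute constant $C$. A union of $e^{O(\Lambda)}$ negligible events is negligible, and ``w.h.p.'' means outside such an event. Besides the Chernoff and Hoeffding bounds, we use Bernstein's inequality~\cite{tropp}: for independent centered symmetric $d\times d$ matrices $X_l$ with $\|X_l\|\le B$ and $\|\sum\E X_l^2\|\le V$,
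\[
\PP\Big(\big\|\textstyle\sum X_l\big\|\ge t\Big)\le2d\exp\big(-t^2/(2V+2Bt/3)\big).
\]

\subsection{Proof of Theorem~\ref{th:upper}}

\emph{Feasibility.} In every phase, w.h.p.,
\[
\kappa\le\kappa^+\le\kappa+O\big(\sqrt{\kappa L/n}+L/n\big),\qquad\|\hat\lambda-\lambda\|_1\lesssim\sqrt{ML/n}.
\]
Hence $\hat{\mathcal P}\subset\mathcal P$. Also $\kappa^+_{i,j,k}\le2\lambda_j+O(L/n)$, and these upper bounds sum over $j$ to at most $3$. It follows that there are at most $6/\beta$ tight nodes.

Under $\bar p$, the estimated load of a slack node is at most $3/4$ of its capacity. Moving a fraction $\alpha$ of the slack traffic among slack nodes, in any way, adds at most $3\alpha=\beta/4$ to a load. So every such modification of $\bar p$ lies in $\hat{\mathcal P}$, including $\hat p(t)$. This proves feasibility.

For $p\in\mathcal P$, Cauchy--Schwarz gives
\[
\sum_j\kappa^+_{i,j,k}p_{i,j}\le\beta_{i,k}+O\big(\sqrt{M\beta_{i,k}L/n}+ML/n\big)\le(1+\varepsilon/4)\beta_{i,k}.
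\]
Let $\tilde p$ be the policy that rejects with probability $\varepsilon/4\le1/2$ and otherwise follows $p$. Then $\tilde p\in\hat{\mathcal P}$.

\emph{Regret of a phase.} Put $\mathrm{Reg}(p)=f(p)-f(p^\star)$ and $\mathrm{Err}(p)=\sum_{i,j}\lambda_jp_{i,j}|\hat c_{i,j}-c_{i,j}|$. We show by induction that at the start of each phase
\begin{equation}\label{eq:ind}
\mathrm{Err}(p)\le\varepsilon+\mathrm{Reg}(p)/4\qquad\forall p\in\mathcal P .
\end{equation}
This is trivial in phase $n_0$. It implies $|\hat f(p)-f(p)|\le2\varepsilon+\mathrm{Reg}(p)/4$ on $\mathcal P$. Applying this to $p^0$ and $\tilde p^\star$ gives
\begin{equation}\label{eq:p0}
-2\varepsilon\le\hat f(p^0)-f(p^\star)\le3\varepsilon .
\end{equation}
Moving a fraction $\alpha$ of the slack traffic of $\bar p$ to the slack nodes with smallest $\hat c$ gives a policy in $\hat{\mathcal P}$. Since $\bar p\in\mathcal Q$, we get $\alpha\sum_{j}\sum_{i\text{ slack}}\hat\lambda_j\bar p_{i,j}\Delta_{i,j}\le\varepsilon$. Replacing node $i$ by a node of its layer raises $\hat c$ by at most $\Delta_{i,j}+\varepsilon$. Thus $\hat f(\hat p(t))\le\hat f(p^0)+3\varepsilon$, and \eqref{eq:p0} yields $\mathrm{Reg}(\hat p(t))\le11\varepsilon$.

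\emph{The new estimate.} If $s_j\ge L^2$, then w.h.p. $\lambda_j\ge\hat\lambda_j/2$, so class $j$ has on average at least $2s_j$ opportunities per stage in that layer. Thus all queries are served w.h.p. Let $E_{j,x}$ be the largest error of the new estimate in class $j$ and group $x$. Proposition~\ref{pr:est} and Hoeffding's inequality give
\[
\sum_j\hat\lambda_j\bar p(x|j)E_{j,x}^2=\tO\Big(\frac{r^2P}{\beta n}\Big)\ \text{ for a layer},\qquad
\hat\lambda_j\bar p(x|j)E_{j,x}^2\lesssim\frac Ln\ \text{ for a tight node}.
\]
For $p\in\mathcal Q$, first-order optimality of $p^1$ gives
\[
\sum_{j,x}\hat\lambda_j\eta_x\frac{p(x|j)}{\bar p(x|j)}\le2\sum_x\eta_x\lesssim\Lambda .
\]
By Cauchy--Schwarz,
\[
\Big(\sum_{j,x}\hat\lambda_jp(x|j)E_{j,x}\Big)^2\lesssim\Lambda\sum_{j,x}\frac{p(x|j)}{\eta_x}\hat\lambda_j\bar p(x|j)E_{j,x}^2=\tO\Big(\frac{r^2P}{\beta n}\Big).
\]
Here we used $p(x|j)\le1$ for layers and $\sum_{j,x}p(x|j)\le M$ for tight nodes. For $C_1$ large, the new error therefore satisfies $\mathrm{Err}'(p)\le\varepsilon/100$ on $\mathcal Q$.

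Now take any $p\in\mathcal P$ and let $\xi=\hat f(\tilde p)-\hat f(p^0)$. By \eqref{eq:p0}, $0\le\xi\le\frac54\mathrm{Reg}(p)+5\varepsilon$. The mixture of $\tilde p$ and $p^0$ with weight $\varepsilon/(\varepsilon+\xi)$ on $\tilde p$ lies in $\mathcal Q$. Since $\mathrm{Err}'$ is linear and nonnegative,
\[
\mathrm{Err}'(p)\le2\,\mathrm{Err}'(\tilde p)\le(\varepsilon+\xi)/50\le\varepsilon_{2n}+\mathrm{Reg}(p)/4 .
\]
This proves \eqref{eq:ind}. The total failure probability is below $1/T$. Summing over the phases,
\[
R(T)\le1+\min\{T,n_0\}+\sum_{n\le T}11n\varepsilon_n=\tO\big(r\sqrt{PT/\beta}\big).\tag*{\qed}
\]

\subsection{Proof of Proposition~\ref{pr:est}}

We show that a call to Figure~\ref{fig:halve} settles at least half of $U$, and that with probability $1-e^{-8\Lambda}$ it respects the budgets and satisfies
\begin{equation}\label{eq:call}
\sum_j\max_{i:(i,j)\text{ settled in the call}}(\hat c_{i,j}-c_{i,j})^2\lesssim m\tau=\tO(r^2P/s).
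\end{equation}
There are then $O(\Lambda)$ passes, $O(\Lambda^2)$ stages and $O(\Lambda^3)$ calls. Since $s_j\le2sL^2$, summing \eqref{eq:call} proves the proposition.

If $\tau\ge1$, then \eqref{eq:call} is trivial. If $\tau<1$ and $mw<P$, then $s\ge w$, and Hoeffding's inequality bounds the sum by $O(Lmw/s)$. In the remaining case $D\le\min\{m,w,2mw/P\}$, and there are at most $N+mw/D\le2P$ segments. Steps 2 and 3 each remove at most $mw/32$ entries, whereas $|U|>mw/2$. So at least half of $U$ is settled.

\emph{Tests.} Let $\phi_e(\theta)$ be the probability that a test of $e$ reports a hit. Its average is within $\delta$ of $c_e$ with probability at least $1-2e^{-2L}$. In that case there is a hit if $|z_e|>3\delta$, and none if $|z_e|\le\delta$. Summing over $\delta$ gives
\begin{equation}\label{eq:test}
\phi_e(\theta)\le z_e^2\,\mathbf 1\{z_e^2>\theta\}+2e^{-2L},\qquad z_e^2\lesssim\phi_e(\theta)+\theta .
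\end{equation}
For $\theta\ge1/s$, a test makes $O(Ls)$ queries at most and $O(L\Lambda)$ on average. Each class receives at most $2s$ tests per stage on average. By Bernstein's inequality it receives at most $sL^2$ queries per stage, w.h.p. The same bound holds for Step 1, and for localization by Proposition~\ref{pr:loc}.

\emph{Steps 1 and 2.} Discretizing a factorization as in \eqref{eq:factor} shows that the net has size $e^{O(rP\Lambda)}$. For each matrix in the net, the excess squared loss over $c$ is bounded, and its variance is at most a constant times its mean. Bernstein's inequality and a union bound give, w.h.p.,
\[
\sum_{e\in U}z_e^2\lesssim|U|\Big(\frac1{T^2}+\frac{rP\Lambda+L}{ms}\Big)\lesssim\frac{wrPL}{s}.
\]
Each entry is tested between $s/w$ and $2s/w$ times on average. By \eqref{eq:test}, Step 2 has $O(rPL)$ hits w.h.p., so each remaining segment has $O(rL)$ hits. W.h.p. the expected number of hits of each such segment is then also $O(rL)$. By \eqref{eq:test} and $D\le w$, it satisfies
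\[
q\sum_{j\in\sigma}z_{\sigma,j}^2\lesssim\frac{qwrL}{s}\lesssim\frac{L^9d^3P}{s}=\frac{\tau dm}{L^4}.
\]
This is the hypothesis of Proposition~\ref{pr:loc}.

\emph{Step 3.} Let $X=\sum_{e\in U'}\phi_e(\tau)$ and $X_0=8L^2qw/s$. Suppose that $X\ge X_0$ at the start of an iteration. Then w.h.p. there are enough hits in $U'$. Given their number, they are independent with law $\phi_e(\tau)/X$, and $\mu$ is the induced law on segments.

By \eqref{eq:test}, a set satisfying \eqref{eq:cover} has probability at least $0.98$ under the law of a hit. The list has size $e^{O(Lq)}$ and we select from it with $L^2q$ fresh hits. By Hoeffding's inequality, w.h.p. the selected set is within $0.1$ of the best listed set. So the iteration halves $X$ with conditional probability at least $0.8$.

Initially $X\le MN$, and $X_0\ge1/T$, so $2\Lambda$ such iterations suffice. Since $X$ never increases, the loop ends with $X<X_0$ with probability at least $1-e^{-9\Lambda}$. By \eqref{eq:test}, the left side of \eqref{eq:call} is then $O(X_0+m\tau)=O(m\tau)$. \qed

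\subsection{Proof of Proposition~\ref{pr:loc}}

\emph{Queries.} At most $m/L$ classes are busy. W.h.p. every other class has
\begin{equation}\label{eq:load}
q\,\mu\{\sigma:j\in\sigma\}\le2\Omega ,
\end{equation}
and we condition on this. For such a class, the sum of the precisions of its anchors has mean $O(\Lambda^3\Omega)$, and each term is at most $\Omega$. The sum is therefore $O(L\Omega)$ w.h.p. As $\Omega\lesssim L^9d^2$, the class receives $O(L^{13}d^2/\tau)=O(s)$ queries.

We next analyze the run with true advice. Call $(\sigma,j)$ \emph{active} if $\sigma$ is live and $j\in\sigma^\circ$. Define
\[
H_j=q\,\E_{\sigma\sim\mu}\big[\mathbf 1\{(\sigma,j)\text{ active}\}\,v_\sigma v_\sigma^\top\big],\qquad\rho=2L^{-6}.
\]
Pruning can only decrease $H_j$. Within a round it can only decrease $S_\sigma$.

\emph{Effect of a pruning.} By construction and the choice of $q$, after pruning with $(\Pi_j)$ and for the rest of the round,
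\begin{equation}\label{eq:prune}
\tr(S_\sigma\Pi_j)\le\frac{2Ldm}q\cdot\frac{Ld}D\le\rho\qquad\forall j\in\sigma^\circ .
\end{equation}
A round has $\Lambda+1$ prunings, so live segments always satisfy
\begin{equation}\label{eq:live}
v_\sigma^\top(S^1_\sigma)^{-1}v_\sigma\le1,\qquad v_\sigma^\top S_\sigma^{-1}v_\sigma\le\Lambda+1 .
\end{equation}
Call a pruning \emph{admissible} if, just before it, $\sum_j\tr(H_j\Pi_j)\le dm$ and $\|\Pi_j\|\le e^{O(\Lambda)}$. In that case $\E_\mu[\mathbf 1\{\sigma\text{ live}\}v_\sigma^\top Q_\sigma v_\sigma]\le2dm/q$. By Markov's inequality, the live set loses $\mu$-mass at most $1/L$. Moreover, removing class $j$ lowers $\ln\det Q_\sigma$ by at least $\tr(Q_\sigma^{-1}\Pi_j)>Ld/D$, and the total decrease is $O(d\Lambda)$. So each segment loses $O(\Lambda D/L)$ classes.

\emph{Induction.} We prove that w.h.p. all prunings are admissible and the following hold at the start of round $n$.
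\begin{enumerate}
\item[(a)] $W_j\succ0$, $\|W_j\|\le2^n$ and $H_j\preceq W_j^{-1}/4$.
\item[(b)] Given the saved states, let $x_j$ result from a replay of rounds $0,\dots,n-1$ on new batches. For every fixed $y\in\mathbb R^d$,
\[
\PP\big(|\langle x_j-u_j,y\rangle|>\sqrt{\tau_n}\,\|y\|_{W_j}\big)\le\delta_n ,
\]
where $\delta_n$ is negligible.
\end{enumerate}
Both hold for $n=0$ with $\delta_0=0$, by \eqref{eq:factor}. Applying (b) to the columns of $B^{1/2}$ shows that for a fixed $B\succeq0$, except with probability $d\delta_n$,
\begin{equation}\label{eq:quad}
\|x_j-u_j\|_B^2\le\tau_n\tr(BW_j).
\end{equation}
Assume (a) and (b) for round $n$. We follow its four steps.

\emph{Step 1: used anchors.} This pruning is admissible by (a). For an active pair, \eqref{eq:prune} and \eqref{eq:live} give $\|v_\sigma\|^2_{W_j}\le\rho$. By Gaussian concentration, each advice vector $g$ of precision $\omega'$, including $h$ and $h'$, satisfies
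\begin{equation}\label{eq:regular}
\omega'\|g-v_\sigma\|_{W_j}^2\le L\rho\le L^{-2}/4
\end{equation}
except with probability $e^{-L/C}$. Suppose that $j$ uses an anchor for which \eqref{eq:regular} holds. Either $\omega=2$, or the condition for use failed at $\omega/2$. In both cases
\begin{equation}\label{eq:small}
\omega\|v_\sigma\|_{W_j}^2,\quad\omega\|h\|^2_{W_j},\quad\omega\|h'\|^2_{W_j}\ \lesssim\ L^{-2}.
\end{equation}
Moreover, either $\omega=\Omega$ or $\omega\|v_\sigma\|^2_{W_j}\ge L^{-2}/4$.

We may imagine that all of $g_2,\dots,g_\Omega$ are drawn before $\omega$. For an active pair they single out exactly one precision $\omega^*$, and the anchor is used with probability $1/\omega^*$. This has two consequences, valid for the rest of the round. First,
\begin{equation}\label{eq:unbiased}
\E\textstyle\sum^{(j)}\omega\,v_\sigma v_\sigma^\top=H_j .
\end{equation}
Second, under \eqref{eq:regular} we have $1/\omega^*\le4L^2\|v_\sigma\|^2_{W_j}+1/\Omega$. With (a) and \eqref{eq:load}, this gives
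\begin{equation}\label{eq:count}
\E\textstyle\sum^{(j)}1\le4L^2\tr(H_jW_j)+3\le2dL^2 .
\end{equation}

\emph{Step 2: noise of the advice.} Let $\Gamma_j=\E\sum^{(j)}W_j^{1/2}S_\sigma W_j^{1/2}$, the expectation being over a new batch in the current state. We claim that from the end of Step 2 until the state is saved,
\begin{equation}\label{eq:gamma}
\Gamma_j\preceq I .
\end{equation}
Fix $j$, drop it from the notation, and put $\gamma=L^{-3}$. Let $\Gamma_{(\ell)}$ be the value of $\Gamma$ after $\ell-1$ iterations of Step 2. The rule for using an active anchor depends on $S^1_\sigma$ and not on $S_\sigma$, so $\Gamma$ can only decrease. By \eqref{eq:prune} and \eqref{eq:count}, $\tr\Gamma_{(1)}\le\gamma d$.

Conjugate the summands of iteration $\ell$ by $(\Gamma_{(\ell)}+\gamma I)^{-1/2}$. They become positive semidefinite matrices of norm at most $\rho/\gamma$, and their expectations sum to at most $I$. By Bernstein's inequality, their sum is w.h.p. within $1/(2\Lambda)$ of its mean. Hence
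\begin{equation}\label{eq:sandwich}
\Gamma_{(\ell)}\preceq\tilde\Gamma\preceq(1+2/\Lambda)\Gamma_{(\ell)}+2\gamma I .
\end{equation}
The pruning is admissible, because (a) gives $\tr(H\Pi)\le d/4$. After it, \eqref{eq:prune} and \eqref{eq:count} yield
\[
\tr(\tilde\Gamma^\ell\,\Gamma_{(\ell+1)})\le2L^2\rho\tr(\tilde\Gamma^\ell)\le\gamma\tr(\tilde\Gamma^\ell).
\]
If $y$ is a unit eigenvector of $\Gamma_{(\ell+1)}$ with eigenvalue $\nu$, Jensen's inequality gives $y^\top\tilde\Gamma^\ell y\ge(y^\top\tilde\Gamma y)^\ell\ge\nu^\ell$. Therefore $\tr(\Gamma_{(\ell+1)}^{\ell+1})\le\gamma\tr(\tilde\Gamma^\ell)$.

Set $\psi_\ell=\gamma^{-1}(\tr(\Gamma_{(\ell)}^\ell)/d)^{1/\ell}$, so that $\psi_1\le1$. By \eqref{eq:sandwich} and the triangle inequality for Schatten norms,
\[
\psi_{\ell+1}\le\big((1+2/\Lambda)\psi_\ell+2\big)^{\ell/(\ell+1)}\le(1+2/\Lambda)\psi_\ell+2 .
\]
Thus $\psi_\Lambda\lesssim\Lambda$ and $\|\Gamma_{(\Lambda)}\|\le\gamma d^{1/\Lambda}\psi_\Lambda\le1$. This proves \eqref{eq:gamma}.

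\emph{Step 3: the vectors $u_j$.} The matrices $H_j$ and $S^1_\sigma$ are determined before the batches of the replay are read, so \eqref{eq:quad} applies to them. The hypothesis of the proposition gives $\sum_j\|u_j\|^2_{H_j}\le\tau_ndm/4$. By \eqref{eq:quad} and (a), $\sum_j\|x_j-u_j\|^2_{H_j}\le\tau_ndm/4$ w.h.p. Taking $B=I$ in \eqref{eq:quad} bounds $\|x_j\|$ by $e^{O(\Lambda)}$. So the pruning is admissible. After it, for $j\in\sigma^\circ$,
\begin{equation}\label{eq:u}
\|u_j\|_{S_\sigma}\le\|x_j\|_{S_\sigma}+\|x_j-u_j\|_{S^1_\sigma}\le2\sqrt{\rho\tau_n}.
\end{equation}
The resulting bound on $\|u_j\|_{S_\sigma}$ is a property of the saved state alone. The vector $x_j$ is now discarded.

\emph{Step 4: proof of (a) for round $n+1$.} Fix $j$, drop it from the notation, and change coordinates so that $W=I$. That is, multiply $v,h,h',y$ by $W^{1/2}$ and $u,x$ by $W^{-1/2}$, and conjugate $H$ and $S_\sigma$ by $W^{1/2}$. Given the anchor, $h$ and $h'$ are independent of each other and of the decision to use it. So \eqref{eq:unbiased} and \eqref{eq:gamma} give
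\begin{equation}\label{eq:second}
\E\hat H=H,\qquad\E\textstyle\sum^{(j)}\omega hh^\top=H+\Gamma\preceq2I .
\end{equation}

Here and below we apply Bernstein's inequality after setting a summand to zero when one of the stated bounds on its noise fails. The summands have second moments $e^{O(\Lambda)}$. By Cauchy--Schwarz, this truncation changes the mean of the sum by at most $e^{O(\Lambda)-L/C}$.

By \eqref{eq:small}, a truncated summand of $\hat H$ has norm $O(L^{-2})$, and its square is at most $O(L^{-2})\,\omega(hh^\top+h'h'^\top)$. With \eqref{eq:second} we get $\|\hat H-H\|\le0.01$ w.h.p. The spectrum of $\hat H$ then lies in $[-0.01,0.26]$, and
\[
\tfrac32(I-\hat H)H(I-\hat H)\preceq\tfrac32\max_{-0.01\le t\le0.26}(1-t)^2(t+0.01)\,I\preceq\tfrac14I .
\]
This gives (a) for the new matrix $W'=\frac32(I-\hat H)^2$.

\emph{Proof of (b) for round $n+1$.} Keep the same coordinates and let $\|y\|=1$. Let $x$ come from a new replay of rounds $0,\dots,n-1$, and let $x'$ follow from it by the update \eqref{eq:step} of round $n$. The state saved in round $n$ does not depend on this new replay. By (b), \eqref{eq:quad} and \eqref{eq:u}, except with probability $e^{O(\Lambda)}\delta_n$, we have for all active $(\sigma,j)$
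\[
|\langle x-u,(I-H)y\rangle|\le\sqrt{\tau_n}\|(I-H)y\|,\qquad|\langle x-u,v_\sigma\rangle|\le\sqrt{\tau_n}\|v_\sigma\|,\qquad\|x\|^2_{S_\sigma}\le9\rho\tau_n .
\]
Condition on such an $x$. By \eqref{eq:unbiased}, $\E[x'-u]=(I-H)(x-u)$. For a used anchor write
\[
Y-\langle x,h'\rangle=\langle u-x,v_\sigma\rangle+(Y-z_{\sigma,j})-\langle x,h'-v_\sigma\rangle .
\]
Except with probability $e^{-L/C}$, each of the three terms is $O(L^{-1}\sqrt{\tau_n/\omega})$. This follows from \eqref{eq:small} for the first, from Hoeffding's inequality for the second, and from the Gaussian tail bound for the third.

The truncated summands of $\langle x'-x,y\rangle$ are therefore $O(L^{-2}\sqrt{\tau_n})$. By \eqref{eq:second}, their variances sum to $O(L^{-2}\tau_n)$. So their sum is within $0.01\sqrt{\tau_n}$ of its mean, except with probability $e^{-L/C}$. It follows that
\[
|\langle x'-u,y\rangle|\le\sqrt{\tau_n}\big(\|(I-\hat H)y\|+0.02\big)\le1.03\sqrt{\tau_n}\,\|(I-\hat H)y\|\le\sqrt{\tau_{n+1}}\,\|y\|_{W'} .
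\]
Thus (b) holds with $\delta_{n+1}\le e^{O(\Lambda)}(\delta_n+e^{-L/C})$. There are $O(\Lambda)$ rounds, so all $\delta_n$ are negligible. The induction is complete.

\emph{The output with true advice.} There are $O(\Lambda^2)$ prunings, all admissible. The final live set therefore has $\mu$-mass at least $0.99$, and
\[
|F|\lesssim mw/L+P\Lambda^3D/L\lesssim mw\Lambda^{-2}.
\]
In the last round $\tau_n<4\tau/3$. By \eqref{eq:live} and \eqref{eq:u}, every pair that is still active has
\[
z_{\sigma,j}^2\le\|u_j\|_{S_\sigma}^2\;v_\sigma^\top S_\sigma^{-1}v_\sigma\le4\rho\tau_n(\Lambda+1)\le\tau .
\]
Let $\mathcal E$ be the event that the output satisfies \eqref{eq:cover} and $|F|\le mw\Lambda^{-3/2}$. We have shown that $\mathcal E$ holds w.h.p. with true advice.

\emph{Guessed advice.} Fix the data. Let $\PP_1$ and $\PP_0$ be the laws of the sequence of messages under true and guessed advice. The covariances are functions of the data and of the earlier messages, and \eqref{eq:live} holds on every true run. By the chain rule, an anchor of precision $\omega$ contributes at most
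\[
\ln2+\tfrac12\textstyle\sum_{\omega'\le\omega}\omega'+\omega(\Lambda+1)\lesssim\Lambda\omega
\]
to $\mathrm{KL}(\PP_1\|\PP_0)$. There are $O(\Lambda^2q)$ anchors and $\E\omega\lesssim\Lambda$, so the divergence has expectation at most $Lq$ over the data.

By Markov's inequality, with probability at least $0.98$ the data satisfy both $\mathrm{KL}(\PP_1\|\PP_0)\le100Lq$ and $\PP_1(\mathcal E)\ge1/2$. The data processing inequality gives
\[
\mathrm{KL}(\PP_1\|\PP_0)\ge\PP_1(\mathcal E)\ln\frac1{\PP_0(\mathcal E)}-\ln2 .
\]
For such data $\PP_0(\mathcal E)\ge e^{-200Lq}/4$, so w.h.p. one of the $\lceil e^{300Lq}\rceil$ guessed runs satisfies $\mathcal E$. \qed

\subsection{Proof of Theorem~\ref{th:lower}}

The idea is to hide about $r^2$ independent cheap entries in a matrix of rank $r$. Each term of rank one creates about $r$ of them. Its other nonzero entries fall on pairs that are too expensive to sample.

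Let $k=\lfloor\min\{r/3,\sqrt{M/2}\}\rfloor$. By Behrend's theorem~\cite{behrend}, for $k\ge 1$ the set $[k]$ has a subset $\mathcal A$ with no nontrivial three-term progression and of size $b\ge ke^{-O(\sqrt{\ln k})}$. If $k$ is bounded by a constant, the theorem follows from the $N$-armed lower bound of order $\sqrt{NT}$~\cite{ls}, using one class. We may therefore assume $b\ge32$.

\emph{The graph.} Following~\cite{rs}, consider the bipartite graph on $[2k]$ and $[3k]$ with the $kb$ edges $(x+a,x+2a)$, for $x\in[k]$ and $a\in\mathcal A$. Its degrees are at most $b$. The edges with a given $x$ form a matching, and this matching is induced. Indeed, if $(x+a,x+2a')$ is an edge with $a,a'\in\mathcal A$, then $2a'-a\in\mathcal A$, which forces $a=a'$.

\emph{The instances.} Replace each left vertex by $b$ classes, and each right vertex by $b'=\lfloor N/(3k)\rfloor$ nodes. Let $\lambda$ be uniform on these $2kb\le M$ classes. The other classes never arrive and copy the costs of the first class. Each edge becomes a \emph{block} of $bb'$ entries. The blocks contain $Z=kb^2b'\ge b^2N/6$ entries in total.

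Independently for each block, with probability $1/2$, \emph{mark} one uniform entry. Let $I_x$ and $J_x$ be the sets of nodes and classes of the marks in matching $x$. For a small constant $\delta>0$, put $\Delta=\delta\sqrt{Z/T}$ and
\[
c_{i,j}=\frac34-\frac14\mathbf 1\{(i,j)\text{ lies in a block}\}-\Delta\sum_{x\in[k]}\mathbf 1\{i\in I_x\}\mathbf 1\{j\in J_x\}.
\]
The first two terms depend on $j$ only through its left vertex, so the rank is at most $2k+k\le r$. The condition on $T$ gives $\Delta k\le1/8$ and $\Delta b^2b'\le1$.

Since the matchings are induced, an entry of a block costs $1/2-\Delta$ if it is marked and $1/2$ otherwise. All other entries cost at least $5/8$. Call a placement \emph{wasteful} if it lies in no block although its class meets a block. Each such placement has regret at least $1/8$.

Fix an algorithm, and let $\E$ include the random marks. If the average regret exceeds $\Delta T$, we are done. Otherwise the number $n_{\rm w}$ of wasteful placements satisfies $\E n_{\rm w}\le8\Delta T$.

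\emph{Information about a mark.} Fix a block $B$ and the marks of all other blocks. Let $\PP_0$ be the law of the history when $B$ is unmarked, and $\PP_e$ its law when $e\in B$ is marked. Adding this mark lowers some costs by $\Delta$: that of $e$, and those of some wasteful entries that share its class or node. The divergence decomposition~\cite{ls} bounds $\mathrm{KL}(\PP_0\|\PP_e)$ by $O(\Delta^2)$ times the expected number of placements on these entries under $\PP_0$.

We average this bound over $e$, $B$ and the other marks. A wasteful entry shares its class or node with at most $2b$ blocks. Conditioning on $B$ being unmarked at most doubles the expectation of a nonnegative variable. So the average divergence is at most a constant times
\[
\frac{\Delta^2}{kb}\Big(\frac T{bb'}+b\,\E n_{\rm w}\Big)\le\delta^2(1+8\Delta b^2b')\le9\delta^2 .
\]
By Pinsker's inequality, the average total variation distance $\mathrm{TV}(\PP_0,\PP_e)$ is $O(\delta)$.

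\emph{Regret.} Let $n_e$ be the number of placements on $e$. In each slot the class of $e$ arrives with probability $1/(2kb)$, independently of the past. Hence
\[
\E_en_e\le\E_0n_e+\frac T{2kb}\,\mathrm{TV}(\PP_0,\PP_e).
\]
Summing over the $kb$ blocks, the expected number of placements on marked entries is at most $T/(bb')+O(\delta T)$. For small $\delta$ this is at most $T/16$.

A class whose vertex has degree $\ell\le b$ has a mark with probability $1-(1-\frac1{2b})^\ell\ge\ell/(4b)$. The average degree is $b/2$. So, in expectation, at least $T/8$ arrivals belong to a class with a mark. At least $T/16$ of them are placed on an unmarked entry, each with regret at least $\Delta$. Some instance therefore has
\[
R(T)\ge\Delta T/16\gtrsim b\sqrt{NT}.\tag*{\qed}
\]

\section{Conclusion}\label{sec:conclusion}

When placement costs have rank $r$, a learner can achieve regret $\tO(r\sqrt{(M+N)T/\beta})$ while keeping its policy feasible in every slot. The linear dependence on $r$ is necessary up to $r^{o(1)}$, so the number of parameters does not govern the regret of low-rank bandits. Three questions are left open here: the exact dependence on $r$ when $M$ is much larger than $N$, the best dependence on small capacities, and whether the rate can be attained in polynomial time.

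\end{document}
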